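# Minimum vertex covers on random hypergraphs with mixed edge sizes: where the replica symmetric solution and leaf removal separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum vertex covers of sparse Poisson random hypergraphs whose edges have several sizes. For a single size, the replica symmetric (RS) cover ratio was proposed to be exact precisely when leaf removal succeeds. We prove that this equivalence holds for all mixtures of a finite set of sizes, with extremes $j_-$ and $j_+$, if and only if $(j_+-1)/(j_--1)<2+\sqrt3$. Leaf removal is judged by letting the number of vertices diverge before the number of rounds. We then add edges of a large size $K$, with average degree $c_K$, to a random graph of fixed average degree $0<c_2<\mathrm e$ and independence ratio $\rho$. Leaf removal fails once $c_K\ge(1+\varepsilon)\ln K$. The RS value stays exact up to $c_K$ of order $K\rho^{-K}$ and fails beyond that order, although it remains linearly stable exponentially longer. In the part of the exact phase where $c_K\ge13(\ln K)^2\rho^{-K}$, no local algorithm attains it.

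---

Random instances of a hard optimization problem can often be treated in two unrelated ways. The replica method predicts the optimal value, and a simple algorithm constructs a solution. For the minimum vertex cover problem (min-VC) on random graphs, the RS solution [1] and the leaf removal algorithm [2,3] agree up to the average degree $\mathrm e$, where the former becomes unstable and the latter leaves a giant core. Takabe and Hukushima [4] found the same coincidence on $\alpha$-uniform hypergraphs at the degree $\mathrm e/(\alpha-1)$. They took it as evidence of a close relation between replica symmetry and algorithmic performance.

Later studies used the replica and cavity methods to examine linear programming, and graphs with non-Poisson degrees, on which the thresholds can separate [5]. Regular hypergraphs were treated by the cavity method in Ref. [6], and core sizes for general degree and size distributions were computed in Ref. [7]. In satisfiability, mixing two clause lengths is known to change the type of the transition [8]. We know of no corresponding result for the optimum of the min-VC.

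In this Letter we keep the Poisson degrees of Ref. [4] and ask whether the relation survives a mixture of edge sizes. We find exactly which sets of sizes preserve it. We then show that for very unequal sizes, leaf removal, exactness and linear stability have three different thresholds. Our statements concern the RS *value*, and we make no claim about the Gibbs measure.

Let $\mathcal A\subset\{2,3,\dots\}$ be finite, and let $c_j\ge0$ for $j\in\mathcal A$, not all zero. In the hypergraph $G$ on $N$ vertices, each $j$-set is independently an edge with probability $p_j=c_j(j-1)!/N^{j-1}$. A cover meets every edge, its complement is an independent set, and $\tau$ denotes the minimum size of a cover. Put

$$g(z)=\sum_jc_jz^{j-1},\qquad \Gamma(z)=\sum_j\frac{c_j}{j}z^j,\qquad \phi(z)=\mathrm e^{-g(z)} .$$

Let $x$ be the unique fixed point of $\phi$. The RS value and its stability parameter are

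$$x_{\rm RS}=1-x-xg(x)+\Gamma(x)=1-\max_{0<z\le1}\,[z-z\ln z-\Gamma(z)],\qquad \Lambda=xg'(x).\tag{1}$$

For one edge size, $x_{\rm RS}$ is the formula of Ref. [4], and $\Lambda\le1$ means $c_\alpha\le\mathrm e/(\alpha-1)$. We call the RS value *exact* if $\mathsf E\tau/N\to x_{\rm RS}$. We say it *fails* if $\liminf\mathsf E\tau/N>x_{\rm RS}$.

A *leaf* is an edge in which at most one vertex belongs to another remaining edge. A round of leaf removal covers that vertex in each leaf (any one vertex if there is none) and deletes all covered edges. As in Ref. [4], we let $N\to\infty$ before the number of rounds. Leaf removal *succeeds* if the fraction of remaining edges then tends to zero, and *fails* otherwise.

A *local algorithm* returns a cover by deciding each vertex from its neighborhood of a fixed radius, decorated with independent random vertex labels. Local algorithms *attain* a value if their limiting cover ratios come arbitrarily close to it.

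**Theorem 1.** *Let $R=(\max\mathcal A-1)/(\min\mathcal A-1)$.*

*(i) If $R<2+\sqrt3$, then for all $(c_j)$ the following are equivalent: leaf removal succeeds; $\Lambda\le1$; the RS value is exact.*

*(ii) If $R>2+\sqrt3$, there is a nonempty open set of $(c_j)$ on which leaf removal fails, while the RS value is exact and is attained by local algorithms.*

Thus the relation holds for every mixture of the sizes $2,3,4$, but not for every mixture of $2$ and $5$.

For the second theorem, fix $0<c_2<\mathrm e$ and define $W<1$ by $W\mathrm e^W=c_2$. Put

$$x_0=\mathrm e^{-W},\quad \rho=x_0\Big(1+\frac W2\Big),\quad \sigma=\min\Big(W^2,\frac12\Big),\quad \gamma_-=\frac{\sigma(1-\sigma)\ln2}{2c_2},\quad \gamma_+=(1-\rho)\ln2 .$$

**Theorem 2.** *Let $\mathcal A=\{2,K\}$, $0<c_2<\mathrm e$ and $\varepsilon>0$. For all $K\ge K_0(c_2,\varepsilon)$ the following hold.*

*(a) Leaf removal fails if $c_K\ge(1+\varepsilon)\ln K$. The RS value is exact and attained by local algorithms if $c_K\le(1-W)K^{-1}[x_0(1+W)]^{1-K}$.*

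*(b) The RS value is exact if $c_K\le(\gamma_--\varepsilon)K\rho^{-K}$.*

*(c) It fails if $c_K\ge(\gamma_++\varepsilon)K\rho^{-K}$, although $\Lambda<1$ whenever $c_K\le(1-W)K^{-1}x_0^{1-K}$.*

*(d) If $\Lambda\le1$ and $c_K\ge13(\ln K)^2\rho^{-K}$, every local algorithm has limiting cover ratio at least $x_{\rm RS}+\frac12K^{-3/2}$.*

Since $x_0<\rho<x_0(1+W)<1$, these scales are widely separated. For $c_2=1$, the three exponential scales in (a), (b) and (c) grow approximately as $1.125^K$, $1.374^K$ and $1.763^K$. The ranges in (b) and (d) overlap, and $\gamma_-/\gamma_+\to1$ as $c_2\to0$.

Below, $h$ is the binary entropy in natural units, and "w.h.p." means with probability tending to one as $N\to\infty$.

We begin on the statistical-mechanical side. The next lemma applies the interpolation method [9] at zero temperature, with half-integer trial fields.

**Lemma 1.** *We have $\liminf\mathsf E\tau/N\ge x_{\rm RS}$, and the inequality is strict if $\Lambda>1$.*

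*Proof.* Fix $0\le A\le A'$ and let $t\in[0,1]$. For each $j$, take a Poisson number, with mean $tc_jN/j$, of uniformly random $j$-tuples as edges. At $t=1$ this model can be coupled with $G$ up to $o(N)$ edges. Each vertex receives Poisson numbers of penalties of sizes $1$ and $\frac12$, with means $(1-t)A$ and $(1-t)(A'-A)$. Its weight is one minus the sum of its penalties.

Let $Z_t$ be the maximum weight of an independent set. Let $\Delta_v\in\{0,\frac12,1\}$ be the decrease of $Z_t$ when $v$ is forbidden. A new edge $f$ lowers $Z_t$ by $\min_{v\in f}\Delta_v$, and a new penalty $s$ at $v$ lowers it by $\min(s,\Delta_v)$. Write $z'$ and $z$ for the fractions of vertices with $\Delta_v\ge\frac12$ and $\Delta_v=1$. Then

$$\frac1N\frac{d}{dt}\mathsf EZ_t=\frac12\mathsf E\,[A'z'-\Gamma(z')+Az-\Gamma(z)]\le\frac{U(A')+U(A)}2,$$

where $U(A)=\sup_{z\ge0}[Az-\Gamma(z)]$. Also $\mathsf EZ_0/N=\mathrm e^{-A'}[1+(A'-A)/2]$.

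Choose $A=g(x)-s$ and $A'=g(x)+s$. Since $U(g(x))=xg(x)-\Gamma(x)$ and $U''(g(x))=1/g'(x)$,

$$\limsup\Big(1-\frac{\mathsf E\tau}N\Big)\le1-x_{\rm RS}+\frac{s^2}2\Big(\frac1{g'(x)}-x\Big)+O(s^3).$$

Take $s=0$ in general, and $s>0$ small when $\Lambda>1$. ∎

We now consider algorithms. The local limit of $G$ is the hypertree in which every vertex has independent Poisson($c_j$) numbers of child edges of size $j$. Seen from an edge, it consists of independent copies of this tree attached to the vertices of the edge. Frequencies of events of finite radius in $G$ converge in probability to their probabilities on the tree.

The following criterion is the mixed-size form of the recursion in Refs. [3,4].

**Lemma 2.** *Leaf removal succeeds if and only if $\phi$ has no orbit of period two.*

*Proof.* We mark pairs $v\to f$, with $v\in f$, inductively on the tree.

- The mark is $1$ if every other edge $f'\ni v$ contains some $w\ne v$ with $w\to f'$ marked $0$.
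- The mark is $0$ if some other edge $f'\ni v$ has $w\to f'$ marked $1$ for all $w\in f'\setminus v$.

No pair receives both marks. Mark $1$ has probability $a=\lim_n\phi^{\circ 2n}(0)$, and mark $0$ has probability $1-b$, where $b=\lim_n\phi^{\circ2n}(1)$. An orbit of period two exists exactly when $a<b$.

We claim that an edge is eventually deleted if and only if it receives a $0$, or all but at most one of its incoming pairs are marked $1$.

Suppose a leaf $f$ is removed by covering $v$, and let $w\in f\setminus v$. Every other edge $f'\ni w$ was deleted earlier, through the covered vertex $w'\ne w$ of a leaf other than $f'$. By induction on rounds, $w'\to f'$ is marked $0$, so $w\to f$ is marked $1$. Hence $v$ sends $0$ to its other edges. This proves necessity.

Conversely, suppose $v\to f$ is marked $0$ through $f'$, and $f$ is never deleted. By induction on the marking, the other edges at each $w\in f'\setminus v$ are eventually deleted. No such $w$ is ever covered: covering it from another leaf would mark $w\to f'$ with $0$, and the leaf $f'$ could only cover $v$. Thus $v$ is eventually covered, a contradiction. Finally, an edge with all but at most one incoming pair marked $1$ eventually becomes a leaf or is deleted.

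A $j$-edge therefore survives with probability $b^j-a^j-j(b-a)a^{j-1}$, which is positive exactly when $a<b$. ∎

Leaf removal iterates $\phi$ from the extreme initial conditions. We instead start at the fixed point. Each pair carries a message $u_{v\to f}\in\{0,1\}$. An edge $f$ *warns* $v\in f$ if $u_{w\to f}=1$ for all $w\in f\setminus v$, and the update rule is

$$u_{v\to f}=1\iff\text{no edge other than $f$ warns $v$}.\tag{2}$$

Initially each vertex sends its own independent Bernoulli($x$) label to all its edges. On the tree, every message then has law Bernoulli($x$) at all times.

Assume $\Lambda\le1$. We use the two-copy argument of Ref. [10]. For fixed $s$, let $D_t$ be the probability that a message is $1$ at time $t$ and $0$ at time $t+s$. By convexity of $g$,

$$D_{t+1}=x\big(1-\mathrm e^{-g(x)+g(x-D_t)}\big)\le x\big(1-\mathrm e^{-\Lambda D_t/x}\big).$$

Thus $D_t\to0$ uniformly in $s$. The messages converge in probability to a solution of Eq. (2), in which each message is a function of the labelled subtree behind it.

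For this solution, let $B$, $F$ and $S$ be the sets of vertices with zero, one, and at least two warnings. Their densities are $x$, $xg(x)$ and $1-x-xg(x)$. Call an edge *open* if all its incoming messages are $1$. There are $c_jx^j/j$ open $j$-edges per vertex. Equation (2) gives three facts:

- The open edges partition $F$.
- An edge with exactly one incoming $0$ consists of a vertex of $S$ and vertices of $B$. Every warning received by a vertex of $S$ comes from such an edge.
- Every other edge has at least two vertices outside $B$.

The set $S$, together with one vertex from each open edge, has density $x_{\rm RS}$. It remains to choose those vertices so that all edges are covered. Our first choice is a form of the pure literal rule [11].

**Step 1.** Compute the limiting messages and cover $S$.

**Step 2.** Assign ranks $r(v\to f)\in\{0,1,\dots,\infty\}$, defining the events $r\le n$ by induction on $n$. If two edges other than $f$ warn $v$, the rank is $0$. If exactly one such edge $f'$ does, it is $1+\max_{w\in f'\setminus v}r(w\to f')$. If none does, it is

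$$1+\max_{f'\ni v,\ f'\ne f}\ \min\{r(w\to f'):w\in f'\setminus v,\ u_{w\to f'}=0\},$$

where an empty maximum is $0$.

**Step 3.** In each open edge, cover a vertex whose message to that edge has the largest rank, breaking ties at random.

The performance of this algorithm is governed by the function

$$\psi(b)=x+x\,[g(x)-g(\phi(b))].\tag{3}$$

**Lemma 3.** *If $\Lambda\le1$ and $\psi(b)<b$ for all $b\in(x,x+xg(x)]$, then the RS value is exact and is attained by local algorithms.*

*Proof.* Let $a_n=\mathsf P(u=1,r\le n)$ and $b_n=1-\mathsf P(u=0,r\le n)$. Then $b_0=x+xg(x)$ and

$$a_{n+1}=\phi(b_n),\qquad b_{n+1}=x+x[g(x)-g(a_n)].$$

Hence $b_{n+2}=\psi(b_n)$, so $a_n$ and $b_n$ tend to $x$. All ranks are therefore finite almost surely.

Let $f$ be an edge that is not open and avoids $S$. Among its incoming zeros, choose $v\to f$ of smallest rank. The vertex $v$ has a single warning, from an open edge $f'\ne f$. Step 2 gives

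$$r(v\to f')>r(v\to f)>r(w\to f')\qquad\text{for all }w\in f'\setminus v .$$

Thus Step 3 covers $v$, and we obtain a cover of the tree with density $x_{\rm RS}$.

Approximate this rule by rules of finite radius, and add all vertices of any edge left uncovered. The added density tends to zero as the radius grows. Lemma 1 supplies the matching lower bound. ∎

We can now compare the two recursions. With $s(b)=g(x)-g(\phi(b))$, which is positive for $b>x$,

$$\phi(\phi(b))=x\,\mathrm e^{s(b)},\qquad\psi(b)=x\,[1+s(b)]\le\phi(\phi(b))-\tfrac12x\,s(b)^2.\tag{4}$$

Both maps have derivative $\Lambda^2$ at $x$. If $\phi$ has no orbit of period two, then $\phi(\phi(b))<b$ on $(x,1]$. In that case $\Lambda\le1$ and Lemma 3 applies.

*Proof of Theorem 1.* In the coordinate $y=-\ln z$, the map $\phi$ becomes $\chi(y)=\sum_jc_j\mathrm e^{-(j-1)y}$, with fixed point $y_0=-\ln x$. As in one-dimensional dynamics [12], we use the Schwarzian derivative

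$$\mathcal S\chi=\frac{\chi'''}{\chi'}-\frac32\Big(\frac{\chi''}{\chi'}\Big)^2=\langle\kappa^2\rangle-\frac32\langle\kappa\rangle^2 .$$

Here $\kappa=j-1$ is averaged with weights proportional to $(j-1)c_j\mathrm e^{-(j-1)y}$. If $\kappa_\pm$ are the extreme values of $\kappa$, then

$$\langle\kappa^2\rangle\le(\kappa_-+\kappa_+)\langle\kappa\rangle-\kappa_-\kappa_+\le\frac{(1+R)^2}{4R}\langle\kappa\rangle^2 .$$

Equality holds for suitable weights on the two extremes. The last coefficient is below $\frac32$ exactly when $R<2+\sqrt3$.

(i) Here $H=\chi\circ\chi$ is increasing and has negative Schwarzian, so $(H')^{-1/2}$ is strictly convex. An orbit of period two forces $H'=1$ somewhere on each side of $y_0$, and hence $\Lambda^2=H'(y_0)>1$. So $\Lambda\le1$ excludes such an orbit, and Lemmas 2 and 3 give success and exactness. If $\Lambda>1$, such an orbit exists, and Lemmas 1 and 2 show that both fail.

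(ii) Use the coordinates $\lambda_j=(j-1)c_jx^{j-1}$. They determine $x=\exp[-\sum_j\lambda_j/(j-1)]$, and hence $(c_j)$, continuously. The region $\Lambda\le1$ becomes the connected set $\Sigma=\{\lambda_j\ge0,\ 0<\sum_j\lambda_j\le1\}$.

Let $\mathcal C\subset\Sigma$ be the closed subset on which $\phi(\phi(b))\le b$ throughout $[x,1]$. It contains all sufficiently small parameters. It is a proper subset, because we can choose $\sum_j\lambda_j=1$ with $\mathcal S\chi(y_0)>0$. Then $H'(y_0)=1$, $H''(y_0)=0$ and $H'''(y_0)=2\mathcal S\chi(y_0)>0$. This gives $\phi(\phi(b))>b$ for $b$ just above $x$.

Next, every point of $\mathcal C$ has a neighborhood in $\Sigma$ on which $\psi(b)<b$ throughout $(x,1]$. For $b$ away from $x$, this follows from Eq. (4) and compactness. For $b$ near $x$ and $\Lambda<1$, it follows from $\psi'(x)<1$. If $\Lambda=1$, Eq. (4) gives $\psi''(x)<0$. For nearby parameters in $\Sigma$, the function $\psi$ is then strictly concave near $x$ and has $\psi'(x)\le1$, which again suffices.

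Since $\Sigma$ is connected, these neighborhoods meet $\Sigma\setminus\mathcal C$ in a nonempty relatively open set. There $\phi$ has an orbit of period two, and Lemma 3 applies. ∎

We turn to the mixture of sizes $2$ and $K$. We write $o_K(1)$ for quantities that vanish as $K\to\infty$, and we put $\delta=K^{-3/2}$. Note that $x\le x_0$ and $c_2x_0=W$, so

$$\Lambda\le W+(K-1)c_Kx_0^{K-1}.$$

This proves the stability assertion in (c).

The function $\Psi(z)=z-z\ln z-c_2z^2/2$ has maximum $\rho$ at $x_0$ and satisfies $\Psi''\le-1$ on $(0,1]$. If $\Lambda\le1$, then $\Psi'(x)=c_Kx^{K-1}\le1/(K-1)$. Thus Eq. (1) gives

$$1-\rho\le x_{\rm RS}\le1-\rho+\frac2{(K-1)^2}\qquad(\Lambda\le1).\tag{5}$$

*Proof of Theorem 2(a).* Put $b=1-1/(K\ln K)>x$. Then $\phi(b)\le\exp[-c_K(1-1/\ln K)]$. For $c_K\ge(1+\varepsilon)\ln K$,

$$\phi(\phi(b))\ge1-(c_2+c_K)\phi(b)\ge b .$$

So there is an orbit of period two, and Lemma 2 applies.

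In the second range, take $x\le b\le x+xg(x)=x(1-\ln x)\le x_0(1+W)$. The assumption on $c_K$ gives $\Lambda\le xg'(b)<1$. Hence

$$\psi'(b)=xg'(\phi(b))\,\phi(b)\,g'(b)\le\Lambda\,xg'(b)<1,$$

and Lemma 3 applies. ∎

*Proof of Theorem 2(c).* By Lemma 1 we may assume $\Lambda\le1$. The Karp–Sipser theorem [2] states that for $c_2<\mathrm e$ the edges of size two have maximum matching size $(1-\rho+o(1))N$ w.h.p.

Every independent set lies in a set formed by the unmatched vertices and one end of each matching edge. Such a set has size $(\rho+o(1))N$. Consequently, the graph has at most $\exp\{N[\gamma_++h(\delta)+o(1)]\}$ independent sets of size at least $(\rho-\delta)N$.

Each of them avoids all $K$-edges with probability at most $\exp[-Nc_K(\rho-\delta)^K/K+o(N)]$. Since $(\rho-\delta)^K=(1-o_K(1))\rho^K$, w.h.p. none does. Hence $\tau/N\ge1-\rho+\delta$, which exceeds $x_{\rm RS}$ by Eq. (5). ∎

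Part (b) requires a nonlocal choice in the open edges. We first reduce this choice to a constraint problem with independent clauses, by a transfer argument in the spirit of Ref. [13].

Consider a vertex set $B$ and a family $\mathcal M$ of vertex sets that are disjoint from one another and from $B$. Let $F$ be their union, and let $m_j$ be the number of members of size $j$. We call $(B,\mathcal M)$ an *$\eta$-candidate* if $|B|/N$ and every $m_j/N$ are within $\eta$ of $x$ and $c_jx^j/j$, respectively. A candidate is an *$\eta$-frame* of $G$ if it also satisfies these conditions:

- Every member of $\mathcal M$ is an edge.
- Every edge inside $B\cup F$ has at least two vertices in $F$.
- All but at most $\eta N$ vertices $v\notin B\cup F$ belong to at least two edges inside $B\cup\{v\}$.

**Lemma 4.** *Fix $(c_j)$ with $\Lambda\le1$. For every $\eta>0$, an $\eta$-frame exists w.h.p. The expected number of $\eta$-frames is at most $\mathrm e^{N\omega(\eta)+o(N)}$, where $\omega(\eta)\to0$ as $\eta\to0$.*

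*Proof.* On the tree, the set $B$ and the open edges have all the required properties. Approximate them by rules of finite radius. Discard the members of $\mathcal M$ that meet $B$ or another member. Then remove from $B$ all vertices of edges that violate the second condition. As the radius grows, these corrections have vanishing density. This proves existence.

Put $q=xg(x)$ and $\bar q=1-x-q$. The three conditions concern disjoint families of potential edges. A vertex outside $B$ has asymptotically a Poisson number of edges into $B$, with mean $g(|B|/N)$. At $|B|=xN$, this number is at least two with limiting probability $\bar q$.

Up to a factor $\mathrm e^{N\omega(\eta)+o(N)}$, the expected number of frames is therefore at most

$$\frac{N!}{(xN)!\,(\bar qN)!}\ \prod_j\frac{(p_j/j!)^{m_j}}{m_j!}\ \ \mathrm e^{-N\Gamma(x)-Nqg(x)}\ \bar q^{\,\bar qN},\qquad m_j=\frac{c_jx^j}jN.$$

By Stirling's formula, its exponential rate is $-x\ln x-q-q\ln x-qg(x)$. This vanishes because $\ln x=-g(x)$. ∎

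The *clauses* of a candidate are the edges inside $B\cup F$ that have at least two vertices in $F$ and are not members of $\mathcal M$. Choose one vertex from each member. Let $Y$ be the minimum, over these choices, of the number of clauses containing no chosen vertex. The variable $Y$ is independent of the event that the candidate is a frame. For a frame,

$$\tau\le N-|B|-|F|+|\mathcal M|+Y=(x_{\rm RS}+O(\eta))N+Y.\tag{6}$$

Changing one edge changes $Y$ by at most one, and the expected number of edges is $O(N)$. Freedman's martingale inequality [14] gives, for every $\epsilon>0$,

$$\mathsf P(|Y-\mathsf EY|\ge\epsilon N)\le2\mathrm e^{-\beta(\epsilon)N},\tag{7}$$

where $\beta(\epsilon)>0$ does not depend on $\eta$.

**Lemma 5.** *Under the assumptions of Theorem 2(b), $\mathsf EY=o(N)$ uniformly over $\eta$-candidates, for all sufficiently small $\eta$.*

*Proof.* Choose $0<\sigma_0<\sigma$ such that $n_0=\sigma_0/(2c_2)$ satisfies

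$$n_0(1-\sigma_0)\ln2>\gamma_--\varepsilon/2 .$$

Set $n=\lfloor n_0N\rfloor$ and $\bar\rho=\rho+K^{-2}$. In the present range, $c_Kx_0^K$ is exponentially small in $K$. Thus, with $\eta$ small enough in terms of $K$,

$$\frac{m_2}N=\frac{W^2}{2c_2}+o_K(1),\qquad \frac{K^2m_K}N=o_K(1),\qquad |B|+\sum_j(j-1)m_j\le\bar\rho N .$$

We first run unit clause propagation [15] until $m_2=n$. We maintain a set of *pending* vertices, at most one per member of $\mathcal M$. Each step goes as follows.

1. If there is a pending vertex, choose it. Otherwise make a *free step*: choose any vertex of a member of size $K$ if one remains, and of a pair if not.
2. Delete the member containing the chosen vertex, and move its other vertices into $B$.
3. Reveal the edges inside $B\cup F$ whose number of vertices in $F$ has just fallen below two.
4. If such an edge has one vertex $w\in F$, make $w$ pending, unless its member already has a pending vertex. In every other case count the edge as lost.

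Potential clauses that still have at least two vertices in $F$ remain unexposed. The quantity $|B|+\sum_j(j-1)m_j$ is conserved, so $|B|\le\bar\rho N-n$ throughout.

Give weight $j-1$ to a pending vertex in a member of size $j$, and let $Q_t$ be the total pending weight. Deleting a member of size $j$ creates expected pending weight at most

$$(j-1)\,g'(|B|/N)\sum_i\frac{i(i-1)m_i}N\le(j-1)\,(W^2+o_K(1))\le(j-1)\theta,$$

where $\theta=(1+W^2)/2<1$. The increments of $Q_t$ have bounded conditional second moments. Hence, for a constant $C$ independent of $N$,

$$\mathsf E[Q_{t+1}^2-Q_t^2\mid\text{past}]\le C-2(1-\theta)Q_t .$$

There are at most $N$ steps. So $\sum_t\mathsf EQ_t=O(N)$, and the final pending weight has mean $O(\sqrt N)$. A step loses $O((Q_t+1)/N)$ edges in expectation. The total expected loss, including the edges still pending at the end, is $O(\sqrt N)$.

While members of size $K$ remain, there are at most $m_K$ free steps in all, each adding expected weight at most $K$. Every other step has drift at most $-(1-\theta)$. The expected number of those other steps is thus at most $Km_K/(1-\theta)=o_K(1)N$. Reaching $m_2=n$ requires a number of them that is a fixed fraction of $N$. By Markov's inequality, with probability at least $\frac12$ the procedure ends with exactly $n$ pairs, no other members, and $o(N)$ losses.

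The remaining pairs are Boolean variables, and their vertices are literals. Up to $o(N)$ clauses, the remaining formula can be embedded in one whose literals are all independent and uniform. This formula has $\lceil\sigma_0n\rceil$ clauses of length two from the graph. From the $K$-edges it has $\lceil\nu_\ell n\rceil$ clauses of each length $2\le\ell\le K$, where

$$\nu_\ell=\frac{c_K}{Kn_0}\binom K\ell(2n_0)^\ell(\bar\rho-n_0)^{K-\ell}.$$

We apply the balanced second moment method of Achlioptas and Peres [16], with a linear weight. For literal values $y\in\{\pm1\}^\ell$, put $\mu=1/(2^\ell-\ell)$ and

$$\omega_\ell(y)=\mathbf 1[y\ne(-1,\dots,-1)]\Big(1-\mu\sum_iy_i\Big)=1-\mu-\mu\sum_{|T|\ge2}(-1)^{|T|}\prod_{i\in T}y_i .$$

This weight is nonnegative and vanishes on a violated clause. For two assignments agreeing on $(1+\xi)n/2$ variables,

$$\frac{\mathsf E\,\omega_\ell(y)\omega_\ell(y')}{(\mathsf E\omega_\ell)^2}=1+\Phi_\ell(\xi),\qquad\Phi_\ell(\xi)=\frac{(1+\xi)^\ell-1-\ell\xi}{(2^\ell-\ell-1)^2}\le\Phi_\ell(|\xi|).$$

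Let $Z$ be the sum over assignments of the product of the clause weights. Then $\mathsf EZ^2\le\mathrm e^{o(n)}(\mathsf EZ)^2$, provided that

$$\sum_\ell\nu_\ell\Phi_\ell(\xi)\le\ln2-h\Big(\frac{1+\xi}2\Big)-\sigma_0\ln(1+\xi^2)\qquad(0\le\xi\le1).\tag{8}$$

The right side is at least $(\frac12-\sigma_0)\xi^2$. It also exceeds $(\gamma_--\varepsilon/2)/n_0$ on some interval $[1-\zeta,1]$, with $\zeta>0$ independent of $K$.

For $\xi\le1-\zeta$, use $\Phi_\ell(\xi)\le8K^2\xi^2[(1+\xi)/4]^\ell$. The left side of Eq. (8) is at most

$$\frac{8Kc_K}{n_0}\Big(\bar\rho-\frac{n_0\zeta}2\Big)^K\xi^2=o_K(1)\,\xi^2 .$$

For $\xi\ge1-\zeta$, use $\Phi_\ell(\xi)\le\Phi_\ell(1)\le2^{-\ell}+7\cdot3^{-\ell}$. The left side is at most

$$\frac{c_K}{Kn_0}\Big[\bar\rho^K+7\Big(\bar\rho-\frac{n_0}3\Big)^K\Big]\le\frac{\gamma_--\varepsilon+o_K(1)}{n_0}.$$

Thus Eq. (8) holds for large $K$, and the formula is satisfiable with probability at least $\mathrm e^{-o(n)}$.

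We finish by concentration, as in Ref. [17]. The minimum number of violated clauses changes by at most one with each of the $O(n)$ independent clauses. By the bounded differences inequality, it is $o(n)$ w.h.p. Altogether $Y=o(N)$ with probability at least $\frac13$, and Eq. (7) gives $\mathsf EY=o(N)$. ∎

*Proof of Theorem 2(b).* Here $\Lambda<1$. Given $\epsilon>0$, take $\eta\le\epsilon$ so small that Lemma 5 applies and $\omega(\eta)<\beta(\epsilon)$. By Lemma 4, Eq. (7) and independence, the expected number of frames with $Y>2\epsilon N$ tends to zero. A frame exists w.h.p., so Eq. (6) gives $\tau/N\le x_{\rm RS}+O(\epsilon)$ w.h.p. Let $\epsilon\to0$ and use Lemma 1. ∎

It remains to show that these optimal covers are out of reach of local algorithms. We use the overlap gap method of Gamarnik and Sudan, in the sequential form developed by Wein and by Bresler and Huang [18].

*Proof of Theorem 2(d).* Put

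$$\rho'=\rho-\delta,\qquad d=\frac{3\ln K}K,\qquad\gamma'=\frac{c_K\rho'^K}K\ge(13-o_K(1))\frac{(\ln K)^2}K .$$

Note that $h(2d)\le6(\ln K)^2/K$. By Eq. (5), it suffices to exclude a local algorithm whose uncovered set has limiting density above $\rho'$. Suppose there is one.

Keep the edges of size two and the vertex labels fixed. Give each $K$-set an independent Poisson clock of rate $-\ln(1-p_K)$. Let $G_t$ contain the $K$-sets whose clocks ring during $[t,t+1)$. Each $G_t$ has the law of $G$. Let $J_t$ be the set that the algorithm leaves uncovered on $G_t$.

Consider the grid of spacing $1/M$ in $[0,K]$, where $M$ is a large integer depending on the algorithm but not on $N$. W.h.p. the following hold at all grid times.

- We have $\rho'N\le|J_t|\le(\rho+\delta)N$. The upper bound follows from the Karp–Sipser matching.
- We have $|J_t\triangle J_{t+1/M}|\le dN$. Indeed, the fraction of changed neighborhoods of the given radius tends to zero as $M\to\infty$.
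- We have $|J_t\triangle J_s|\ge dN$ whenever $t\ge s+1$. Indeed, at most $\mathrm e^{h(d)N}$ sets lie within distance $dN$ of $J_s$. Each one of size at least $\rho'N$ avoids the fresh $K$-edges with probability at most $\mathrm e^{-\gamma'N+o(N)}$, and $\gamma'>h(d)$.

Set $t_1=0$. Let $t_{i+1}$ be the first later grid time at which the output has distance at least $dN$ from all of $J_{t_1},\dots,J_{t_i}$. The third property gives $t_{i+1}\le t_i+1$. We obtain $K$ sets at mutual distances at least $dN$. By the second property, each set after the first is within distance $2dN$ of an earlier one.

The number of possible sequences of such sets and times is at most

$$\exp\{N[\ln2+Kh(2d)]+O(1)\}.$$

Any two sets in a sequence intersect in at most $(\rho+\delta-d/2)N\le(\rho'-d/3)N$ vertices, and $(\rho'-d/3)^K\le\rho'^K/K$. Apply the two-term inclusion–exclusion bound to the forbidden clock rings. The probability that every set in a given sequence is independent at its own time is at most

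$$\exp\Big\{-N\gamma'\Big[K-\frac1K\binom K2\Big]+o(N)\Big\}\le\mathrm e^{-N\gamma'K/2+o(N)}.$$

Since $\gamma'K/2>\ln2+Kh(2d)$ for large $K$, w.h.p. no such sequence exists. This is a contradiction. ∎

In summary, on Poisson random hypergraphs the relation proposed in Ref. [4] is a theorem when the edge sizes satisfy $R<2+\sqrt3$, and this constant is sharp. Whenever $\Lambda\le1$, the RS messages can be computed locally and leave a random constraint problem on the open edges. With sizes $2$ and $K$ for large $K$, that problem behaves like random satisfiability with long clauses. It produces an exact phase extending far beyond the failure of leaf removal, whose upper part is inaccessible to local algorithms. The RS value then fails while it is still linearly stable.

Some questions remain open. We have located the loss of exactness only between the constants $\gamma_-$ and $\gamma_+$. We expect the true constant, as $K\to\infty$, to be the entropy per vertex of the minimum covers of the underlying graph. The local algorithm in (a) does not reach the barrier in (d), and (d) does not exclude nonlocal polynomial-time algorithms.

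---

[1] M. Weigt and A. K. Hartmann, Phys. Rev. E **63**, 056127 (2001).

[2] R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981); J. Aronson, A. Frieze and B. G. Pittel, Random Struct. Algorithms **12**, 111 (1998).

[3] M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[4] S. Takabe and K. Hukushima, Phys. Rev. E **89**, 062139 (2014), arXiv:1301.5769.

[5] S. Takabe and K. Hukushima, arXiv:1601.04273; J. Stat. Mech. (2016) 113401.

[6] M. Mézard and M. Tarzia, Phys. Rev. E **76**, 041124 (2007).

[7] B. C. Coutinho, A.-K. Wu, H.-J. Zhou and Y.-Y. Liu, Phys. Rev. Lett. **124**, 248301 (2020), arXiv:1605.00897.

[8] R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman and L. Troyansky, Nature **400**, 133 (1999).

[9] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004); M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

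[10] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[11] A. Z. Broder, A. M. Frieze and E. Upfal, Proc. 4th SODA, 322 (1993).

[12] D. Singer, SIAM J. Appl. Math. **35**, 260 (1978).

[13] D. Achlioptas and A. Coja-Oghlan, Proc. 49th FOCS, 793 (2008).

[14] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[15] M.-T. Chao and J. Franco, Inform. Sci. **51**, 289 (1990).

[16] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[17] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[18] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017); A. S. Wein, Math. Stat. Learn. **4**, 221 (2021); G. Bresler and B. Huang, Proc. 62nd FOCS (2021).
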